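\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\title{A Short Proof of the Restricted Quasiconvexity Isometry Property for Symmetric $\alpha$-Stable Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of Krishnan's theorem on the Restricted Quasiconvexity Isometry Property (RQIP) for matrices with independent symmetric $\alpha$-stable entries, $0<\alpha<1$. The heavy tails are removed once, for all vectors simultaneously, by bounding the largest entry of the matrix. What remains is Chernoff's bound on a cubic grid. Neither a heavy-tailed concentration lemma nor the geometry of $\ell_\alpha$ balls is needed. The same argument reduces the required number of rows and gives the optimal power of the number of columns.
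\end{abstract}

\section{Introduction}

A matrix has the Restricted Isometry Property (RIP) of Cand\`es and Tao \cite{CT} if it nearly preserves the Euclidean length of every $k$-sparse vector, meaning every vector with at most $k$ non-zero coordinates. This is a basic sufficient condition for sparse recovery \cite{FR}. For sub-Gaussian matrices it follows from concentration at a fixed vector and a union bound over a net, as in Baraniuk et al.\ \cite{BDDW}.

Stable laws lead to non-Euclidean versions of this property. Johnson and Schechtman \cite{JS} used them to embed $\ell_\alpha^k$ almost isometrically into $\ell_p^M$ for $p<\alpha<2$, $p\le1$. Friedland and Gu\'edon \cite{FG} obtained a version for sparse vectors. Both works use modified random matrices whose entries are not themselves stable. Otero and Arce \cite{OA} considered matrices with symmetric $\alpha$-stable ($S\alpha S$) entries for $1\le\alpha\le2$.

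For $0<p<\alpha<1$, Krishnan \cite{K} introduced the $(\delta,k)$-RQIP. It requires that $M^{-1}\norm{\Omega x}_p^p$ be within a factor $1\pm\delta$ of its mean for all $k$-sparse $x$, where $\Omega$ is an $M\times N$ matrix with i.i.d.\ $S\alpha S$ entries. The RQIP theorem \cite[Theorem 3.1]{K} states that this happens with probability at least $1-\eta$ whenever
\begin{equation}\label{eq:rows}
M\ge\left(\frac{2C_{\mathrm{con}}}{\eta}\,C_{\mathrm{net}}^k\left(\frac3\delta\right)^{k/p}\left(\frac{eN}{k}\right)^k\right)^{1/c_{\mathrm{con}}}.
\end{equation}
Here $c_{\mathrm{con}}=c_0(\alpha/p-1)$ with $0<c_0<1/2$, $C_{\mathrm{net}}=2(2^{1/\alpha-1})^2+2^{1/\alpha-1}$, and $C_{\mathrm{con}}$ depends only on $\alpha$, $p$ and the scale of the entries.

The argument of \cite{K}, the only one we know of, has three parts. It proves a concentration inequality with polynomial decay. It bounds the covering numbers of sparse $\ell_\alpha$ balls by packing and volume comparison. It then applies concentration again to the difference between a vector and a nearby net point. As written, this last step needs a further argument, because its exceptional event depends on the vector but is counted only once.

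Our proof deals with the heavy tails \emph{before} taking the union bound. Since $\norm{x}_1\le\norm{x}_\alpha$, a bound on the entries of $\Omega$ bounds every measurement of every unit vector. This one observation replaces all three parts. The summands become bounded, so Chernoff's bound applies. That bound is exponential, so we can afford to round coordinates to a very fine grid. The rounding error is then controlled deterministically. As a by-product, the exponent of $N$ in \eqref{eq:rows}, which exceeds $2kp/(\alpha-p)$, drops to the optimal value $p/(\alpha-p)$, up to a logarithmic factor.

The individual devices are classical. Separating off the event that some summand is large goes back at least to Fuk and Nagaev \cite{FN}, and \cite{K} mentions inequalities of their type as a possible source of improvement. Pairing bounded entries with the $\ell_1$ norm is standard for bounded orthonormal systems \cite[Chapter 12]{FR}. Sampling bounded functions and passing to a net is Schechtman's method \cite{S}. The closest argument we know is that of Bhattiprolu et al.\ \cite[Section 4]{BGGLT}, who apply such sampling to truncated stable variables of index greater than one.

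\section{Preliminaries}

Fix $0<p<\alpha<1$ and put $q=\alpha/p>1$. The law $S\alpha S(\gamma)$ has characteristic function $\varphi(s)=\exp(-|\gamma s|^\alpha)$. We write $C_{\alpha,p}$ for the $p$-th absolute moment of $S\alpha S(1)$, and $\norm{x}_\alpha=(\sum_j|x_j|^\alpha)^{1/\alpha}$. The matrix $\Omega\in\RR^{M\times N}$ has i.i.d.\ $S\alpha S(\gamma)$ entries $\omega_{ij}$ and rows $\omega_i$.

\begin{definition}[RQIP, \cite{K}]
The matrix $\Omega$ has the $(\delta,k)$-RQIP, with exponent $p$, if every $k$-sparse $x\in\RR^N$ satisfies
\[
(1-\delta)C_{\alpha,p}(\gamma\norm{x}_\alpha)^p\le f(x)\le(1+\delta)C_{\alpha,p}(\gamma\norm{x}_\alpha)^p,
\qquad f(x):=\frac1M\sum_{i=1}^M|\langle\omega_i,x\rangle|^p .
\]
\end{definition}

Let $Y=|\omega_{11}|^p$, and let $S$ be the set of $k$-sparse vectors with $\norm{x}_\alpha=1$. We use two standard facts about stable laws. First, for $x\in S$ the variables $|\langle\omega_i,x\rangle|^p$ are independent copies of $Y$, as one sees by multiplying characteristic functions. Second,
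\begin{equation}\label{eq:tail}
\PP(Y>t)\le Kt^{-q}\quad\text{for all }t>0,\qquad K=4\gamma^\alpha .
\end{equation}
This follows from the textbook inequality $\PP(|\omega_{11}|>2/u)\le u^{-1}\int_{-u}^u(1-\varphi(s))\,ds\le2(\gamma u)^\alpha$ with $u=2t^{-1/p}$.

Multiplying $\Omega$ and $\gamma$ by the same positive number does not affect the RQIP. We therefore take $\gamma=C_{\alpha,p}^{-1/p}$. Then $\EE Y=1$, the constant $K$ depends only on $\alpha$ and $p$, and by homogeneity the RQIP says that $|f(x)-1|\le\delta$ for all $x\in S$.

The only other tool is the following form of Chernoff's bound.

\begin{lemma}[Chernoff's Bound]\label{lem:chernoff}
If $Z_1,\dots,Z_M$ are i.i.d.\ with values in $[0,T]$ and mean $\mu\le1$, then for $0<t\le1$,
\[
\PP\left(\left|\frac1M\sum_{i=1}^MZ_i-\mu\right|>t\right)\le2\exp\left(-\frac{Mt^2}{4T}\right).
\]
\end{lemma}

\begin{proof}
Let $\lambda=\pm t/(2T)$. Since $e^u\le1+u+u^2$ for $|u|\le1$ and $\EE Z_i^2\le T$, we have $\EE e^{\lambda Z_i}\le e^{\lambda\mu+\lambda^2T}$. By Markov's inequality each tail has probability at most $e^{M(\lambda^2T-|\lambda|t)}=e^{-Mt^2/(4T)}$.
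\end{proof}

\section{Proof of the RQIP Theorem}

\begin{theorem}[RQIP Theorem]\label{thm:main}
Let $0<p<\alpha<1$. There are constants $C$ and $C_{\mathrm{con}}$, depending only on $\alpha$ and $p$, such that the following holds for all $\gamma>0$, $M\ge1$, $1\le k\le N$ and $\delta\in(0,1)$. The probability $P$ that an $M\times N$ matrix with i.i.d.\ $S\alpha S(\gamma)$ entries fails the $(\delta,k)$-RQIP satisfies
\begin{equation}\label{eq:main}
P\le C\,MN\left(\frac{k\log(3MN)}{\delta^2M}\right)^{\alpha/p}.
\end{equation}
In particular, for every $\eta\in(0,1)$ and $c_0\in(0,1/2)$, condition \eqref{eq:rows} implies that the $(\delta,k)$-RQIP holds with probability at least $1-\eta$.
\end{theorem}

\begin{proof}
Set
\[
n=3MN,\qquad T=\frac{p\,\delta^2M}{108\,k\log n},\qquad A=K+2+\frac{3K}{q-1},
\]
and note that $T\le\delta M\le n$. We show that $P\le AMNT^{-q}$, which is \eqref{eq:main} with $C=A(108/p)^q$. In doing so we may assume that $AMNT^{-q}\le1$.

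\medskip\noindent\textbf{Step 1: One Truncation for All Vectors}\\
Let $G$ be the event that $|\omega_{ij}|^p\le T$ for all $i,j$. By \eqref{eq:tail}, $\PP(G^c)\le KMNT^{-q}$. On $G$,
\begin{equation}\label{eq:key}
|\langle\omega_i,z\rangle|^p\le T\norm{z}_1^p\qquad\text{for all $i$ and all $z\in\RR^N$.}
\end{equation}
Every $x\in S$ has $\norm{x}_1\le\sum_j|x_j|^\alpha=1$. Hence, on $G$, the function $f$ agrees throughout $S$ with
\[
g(x):=\frac1M\sum_{i=1}^M\min\bigl(|\langle\omega_i,x\rangle|^p,\,T\bigr).
\]
For $x\in S$, the (unconditional) mean of $g(x)$ is $\mu=\EE\min(Y,T)$, and
\begin{equation}\label{eq:bias}
0\le1-\mu=\int_T^\infty\PP(Y>t)\,dt\le\frac{K}{q-1}\,T^{1-q}\le\frac A3\,\delta M\,T^{-q}\le\frac\delta3 .
\end{equation}

\medskip\noindent\textbf{Step 2: Rounding the Coordinates}\\
Let $L=n^{1/p}\ge n$, and label each $x\in S$ by the integer vector $(\lfloor Lx_1\rfloor,\dots,\lfloor Lx_N\rfloor)$. Form a set $F\subset S$ by choosing one point for each label that occurs. Labels are $k$-sparse, and each coordinate takes at most $2L+2\le3L$ values, so
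\[
|F|\le(3NL)^k\le n^{2k/p}.
\]
If $x$ and $y$ have the same label, then $\norm{x-y}_1^p\le(N/L)^p\le N/n=1/(3M)$. The inequality $\bigl||a|^p-|b|^p\bigr|\le|a-b|^p$ and \eqref{eq:key} therefore give, on $G$,
\begin{equation}\label{eq:round}
|f(x)-f(y)|\le f(x-y)\le\frac{T}{3M}\le\frac\delta3 .
\end{equation}

\medskip\noindent\textbf{Step 3: The Union Bound}\\
Let $H$ be the event that $|g(y)-\mu|\le\delta/3$ for all $y\in F$. By Lemma \ref{lem:chernoff} and the choice of $T$,
\[
\PP(H^c)\le2|F|\exp\left(-\frac{M\delta^2}{36T}\right)=2|F|\,n^{-3k/p}\le2n^{-k/p}\le2n^{-q}\le2T^{-q}.
\]
Suppose that $G$ and $H$ both occur. Given any $x\in S$, take $y\in F$ with the same label. Then $f(y)=g(y)$, so \eqref{eq:bias} and \eqref{eq:round} yield
\[
|f(x)-1|\le|f(x)-f(y)|+|g(y)-\mu|+|\mu-1|\le\delta .
\]
Thus $P\le\PP(G^c)+\PP(H^c)\le AMNT^{-q}$, which proves \eqref{eq:main}.

\medskip\noindent\textbf{Step 4: Recovering the Sample Complexity \eqref{eq:rows}}\\
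It remains to weaken \eqref{eq:main}. Write $\lesssim$ for an inequality up to a factor depending only on $\alpha$ and $p$. Let $\theta=1/(1+\alpha)$, so that $1/2<\theta<1$ and $2q\theta\le1/p$. Since $P\le1$,
\[
P\le P^\theta\lesssim N^\theta M^{-\theta(q-1)}\,k^q\,\delta^{-1/p}\,(\log(3MN))^q .
\]
Now $(\log(3MN))^q\lesssim N^{1-\theta}M^{(\theta-1/2)(q-1)}$, because both exponents on the right are positive. Also $Nk^q=(N/k)\,k^{q+1}\lesssim(N/k)^ke^k$. Hence there is a constant $C_{\mathrm{con}}=C_{\mathrm{con}}(\alpha,p)$ with
\begin{equation}\label{eq:weak}
P\le C_{\mathrm{con}}\,\delta^{-1/p}\left(\frac{eN}{k}\right)^kM^{-(q-1)/2}.
\end{equation}
Finally, $c_{\mathrm{con}}<(q-1)/2$ and $\delta^{-1/p}\le2C_{\mathrm{net}}^k(3/\delta)^{k/p}$. So the right side of \eqref{eq:weak} is at most $\eta$ whenever \eqref{eq:rows} holds.
\end{proof}

\begin{remark}
No value of $C_{\mathrm{con}}$ is specified in \cite{K}. It is introduced in Lemma 2.2 there as a constant such that, for each $\varepsilon>0$ and all sufficiently large $M$, the average of $M$ independent copies of $Y$ is farther than $\varepsilon$ from $\EE Y$ with probability at most $C_{\mathrm{con}}M^{-c_{\mathrm{con}}}$. Our constant has this property too, by \eqref{eq:weak} with $N=k=1$. Theorem \ref{thm:main} thus contains the theorem of \cite{K}, with the same $C_{\mathrm{net}}$ and for every permitted $c_{\mathrm{con}}$.
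\end{remark}

Little is lost by discarding the event that some entry is large, since one large entry does destroy the RQIP. Indeed, if $|\omega_{ij}|^p>2M$, then $f(e_j)>2$ for the coordinate vector $e_j$. The quantity $t^q\,\PP(Y>t)$ has a positive limit as $t\to\infty$ \cite[Property 1.2.15]{ST}, so $\PP(Y>2M)\ge cM^{-q}$ for all $M\ge1$, with $c=c(\alpha,p)>0$. By independence of the entries,
\[
P\ge1-\exp\bigl(-cNM^{1-q}\bigr).
\]
Consequently $P\le\eta\le1/2$ forces $M\ge(cN/(2\eta))^{p/(\alpha-p)}$. For fixed $k$ and $\delta$, \eqref{eq:main} shows that this many rows also suffice, up to a factor polylogarithmic in $N/\eta$. In particular, for fixed $k$, $\delta$ and $\eta\le1/2$, these matrices achieve the RQIP with $M=o(N)$ rows exactly when $p<\alpha/2$.

\begin{thebibliography}{99}

\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, \emph{A simple proof of the restricted isometry property for random matrices}, Constr. Approx. \textbf{28} (2008), 253--263.

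\bibitem{BGGLT} V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee and M. Tulsiani, \emph{Inapproximability of matrix $p\to q$ norms}, arXiv:1802.07425 (2018).

\bibitem{CT} E. J. Cand\`es and T. Tao, \emph{Decoding by linear programming}, IEEE Trans. Inform. Theory \textbf{51} (2005), 4203--4215.

\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{FG} O. Friedland and O. Gu\'edon, \emph{Sparsity and non-Euclidean embeddings}, arXiv:1107.0992 (2011).

\bibitem{FN} D. Kh. Fuk and S. V. Nagaev, \emph{Probability inequalities for sums of independent random variables}, Theory Probab. Appl. \textbf{16} (1971), 643--660.

\bibitem{JS} W. B. Johnson and G. Schechtman, \emph{Embedding $\ell_p^m$ into $\ell_1^n$}, Acta Math. \textbf{149} (1982), 71--85.

\bibitem{K} S. R. Krishnan, \emph{Restricted Quasiconvexity Isometry Property for symmetric $\alpha$-stable random matrices}, arXiv:2507.02649 (2025).

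\bibitem{OA} D. Otero and G. R. Arce, \emph{Generalized restricted isometry property for alpha-stable random projections}, Proc. IEEE ICASSP (2011), 3676--3679.

\bibitem{ST} G. Samorodnitsky and M. S. Taqqu, \emph{Stable Non-Gaussian Random Processes}, Chapman \& Hall, 1994.

\bibitem{S} G. Schechtman, \emph{More on embedding subspaces of $L_p$ in $\ell_r^n$}, Compositio Math. \textbf{61} (1987), 159--169.

\end{thebibliography}

\end{document}
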